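# iTrim: Matching Oracle Relative Errors on Marginals, up to a Constant, with Independent Answers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To publish several marginals with small relative errors, a differentially private algorithm should give most of its budget to the marginals with small counts. Existing algorithms identify those marginals from noisy answers, so their outputs are statistically dependent. Xiao, Bender, Hay, and Gehrke suggested that such dependence may be unavoidable. We ask how closely their non-private *Oracle* allocation can be matched when all published counts must be mutually independent.

We consider $k$ marginals with $m$ cells in total, under $\epsilon$-differential privacy with $\epsilon\le1$ and a sanity bound $\delta\ge k/\epsilon$. We present *iTrim*, an algorithm with independent answers whose expected overall error on every dataset is within a large absolute constant of *Oracle*'s. The algorithm inspects individual tuples and is biased, and we prove that both features are necessary. If independent answers depend only on the true counts, the best worst-case factor is $\Theta(\min\{k,\,1+\log m/\log(2\epsilon\delta/k)\})$ for $k\ge100$ and $m\ge k^2$. If they are unbiased, the factor is also unbounded.

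**Keywords:** Differential Privacy, Relative Error, Marginals

## 1. INTRODUCTION

A publisher who releases several tables of counts has one privacy budget to divide among them. When utility is measured by relative error, tables with small counts deserve the larger shares. However, which tables these are is itself private information.

Xiao et al. [19] study this problem for marginals. Their benchmark, *Oracle*, divides the budget optimally using the exact counts, and is not private. Their private algorithms, *TwoPhase* and *iReduct*, use noisy counts instead. The noise in one answer then influences the noise scale of the others. They conclude by suggesting that such correlations may be necessary for minimizing relative error.

This suggests the following question. Suppose that each count is published by a separate party, who sees the whole dataset but shares no messages or randomness with the other parties. *Can the parties still divide the budget as well as Oracle does?*

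There is an apparent obstacle. One shared noisy statistic can set the scales of a million answers, and its privacy cost is paid once. If a million independent answers each adjust their scale, every adjustment leaks separately.

**Our Contributions.** Consider $k$ marginals with $m$ cells in total, a privacy budget $\epsilon\le1$, and a sanity bound $\delta$. We assume throughout that
$$\sigma:=\epsilon\delta/k\ge1.$$
This holds, for example, for $k=9$, $\epsilon=0.01$, and $\delta=1400$, values taken from the experiments in [19]. The *ratio* of an algorithm is the largest factor, over all datasets, by which its expected overall error exceeds *Oracle*'s.

Our main contribution is *iTrim* (Section 4), which has independent answers and constant ratio for every set of marginals. Its cells do not track the few tuples that could quickly change *Oracle*'s allocation. They reduce the weight of those tuples instead.

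We also show that independence has a cost for algorithms that see only the counts or are unbiased (Section 5). Table 1 summarizes the results. The constant for *iTrim* is about $10^{10}$, so the result concerns what is possible, and we report no experiments.

| Answers | Restriction | Ratio | Reference |
|---|---|---|---|
| dependent | count-based and unbiased | at most 6 | Proposition 2 |
| independent | none | $O(1)$ | Theorem 2 |
| independent | count-based | $\Theta(\min\{k,1+\log m/\log 2\sigma\})$ if $k\ge100$, $m\ge k^2$ | Theorems 1, 3 |
| independent | unbiased | $\Omega(\min\{k,\ell/\log(2\sigma\ell)\})$ if $\ell=\log_2(m/k)\ge1$ | Theorem 4 |

Table 1: Best ratios, in the worst case over sets of $k$ marginals with at most $m$ cells

## 2. PRELIMINARIES

### 2.1 Problem Formulation

A dataset $T$ is a multiset of tuples from a finite domain. Two datasets are *neighbors* if one results from the other by replacing a tuple. An algorithm is *$\epsilon$-differentially private* if the probability of every event changes by a factor of at most $e^\epsilon$ between neighbors [6].

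Each marginal $M_j$ partitions the domain into $r_j$ cells, and $m=\sum_jr_j$. We write $x_c$ for the true count of cell $c$ and $y_c$ for its published answer. Following [19], the expected overall error is
$$err(T)=\frac1k\sum_{j=1}^k\frac1{r_j}\sum_{c\in M_j}\frac{\mathbb E|y_c-x_c|}{\max\{x_c,\delta\}}.$$

*Oracle* adds Laplace noise of scale $\lambda_j$ to the cells of $M_j$. It chooses the scales to minimize this error subject to $\sum_j2/\lambda_j\le\epsilon$. By the Cauchy–Schwarz inequality, its error is
$$orc(T)=\frac2{k\epsilon}\Big(\sum_j\sqrt{W_j}\Big)^2,\qquad W_j=\frac1{r_j}\sum_{c\in M_j}\frac1{\max\{x_c,\delta\}}.\tag{1}$$
The *ratio* of an algorithm is $\sup_T err(T)/orc(T)$. Uniform Laplace noise of scale $2k/\epsilon$ has ratio at most $k$.

DEFINITION 1 (CLASSES OF ALGORITHMS). *An algorithm is **independent** if, for every fixed $T$, the answers $y_c$ are mutually independent. It is **count-based** if its output distribution depends on $T$ only through $(x_c)_c$. It is **unbiased** if $\mathbb Ey_c=x_c$ for all $c$ and $T$.* □

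### 2.2 Privacy with Data-Dependent Scales

Our independent algorithms are defined for real multiplicities $h_t\ge0$ of the tuples $t$. An *insertion* increases one multiplicity $h_{t_0}$ at unit speed for one unit of time. A dot denotes the time derivative, and we write $\langle f\rangle=|\dot f|/f$. The functions that we differentiate are Lipschitz in time, and statements about their derivatives hold almost everywhere.

Replacing a tuple amounts to a reversed insertion followed by an insertion. To prove $\epsilon$-differential privacy, it therefore suffices to show that an insertion changes the log-density of every outcome by at most $\epsilon/2$.

Let $\xi$ have density $(1+|\xi|)^{-3}$ on $\mathbb R$, so that $\mathbb E\xi=0$ and $\mathbb E|\xi|=1$. The following fact is standard in work on smooth sensitivity [4, 9, 16].

PROPOSITION 1 (SHIFTING AND SCALING). *The log-density of $\mu+\lambda\xi$ at any fixed point changes at a rate of at most $3|\dot\mu|/\lambda+2\langle\lambda\rangle$.*

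PROOF. The log-density at $y$ is $2\ln\lambda-3\ln(\lambda+|y-\mu|)$. It is $(3/\lambda)$-Lipschitz in $\mu$, and its derivative in $\ln\lambda$ lies in $[-1,2]$. □

## 3. FIRST-CUT SOLUTIONS

This section describes two count-based, unbiased algorithms. The first has constant ratio but is not independent. The second is independent but loses a logarithmic factor.

### 3.1 Shared Noisy Scales

The following variant of *TwoPhase* [19] serves as a baseline.

PROPOSITION 2 (DEPENDENT ANSWERS). *If $\delta\ge k/\epsilon$, there is a count-based, unbiased, $\epsilon$-differentially private algorithm with ratio at most 6.*

PROOF. Let $\tilde W_j=r_j^{-1}\sum_{c\in M_j}1/(x_c+4\delta)$, so that $\tilde W_j\le W_j\le5\tilde W_j$. The vector $(\ln\tilde W_j)_j$ has sensitivity at most $k/(4\delta)\le\epsilon/4$. Add Laplace noise of scale $1/2$ to each entry to obtain $\ln\hat W_j$, at privacy cost $\epsilon/2$.

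Now publish $M_j$ with Laplace noise of scale $\lambda_j=(4/\epsilon)\sum_i(\hat W_i/\hat W_j)^{1/2}$. This costs $\sum_j2/\lambda_j=\epsilon/2$. Since $\mathbb E\lambda_j\le(4/\epsilon)(16/15)^2\sum_i(\tilde W_i/\tilde W_j)^{1/2}$, the ratio is at most $2\sqrt5\,(16/15)^2<6$. □

### 3.2 Stable Scores

*Oracle* gives $M_j$ a share of the budget proportional to $\sqrt{W_j}$. One small cell can dominate $W_j$, so the other cells of $M_j$ cannot all afford to follow it. We give each cell its own version of $\sqrt{W_j}$, in which much smaller cells have little influence.

Fix $C=14000$, $\eta=\epsilon/C$, and $\delta_0=C\delta$, so that $k/\delta_0=\eta/\sigma$. For a vector $z\ge0$ indexed by cells, let $u_c=z_c+\delta_0$. For $c\in M_j$, define
$$a_c(z)=\Big(\frac1{r_j}\sum_{d\in M_j}\frac1{\sqrt{u_c^2+u_d^2}}\Big)^{1/2}.$$
We call $a_c$ the *score* of $c$. Unless another vector is specified, $u_c$ and $a_c$ are evaluated at $z=x$. Also let
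$$b_c=\frac1{r_ju_ca_c},\qquad S=\sum_cb_c,\qquad\varphi_j(\beta)=\sum_{d\in M_j}\min\{b_d,\beta\},\qquad\Phi=\sum_j\varphi_j.$$

LEMMA 1 (PROPERTIES OF SCORES). *Let $\partial_d=\partial/\partial z_d$. For every $z\ge0$:*

1. *$a_c$ is nonincreasing in each coordinate. If $z'\le e^sz$ and $s\ge0$, then $a_c(z')\ge e^{-s/2}a_c(z)$.*
2. *$\sum_cu_c|\partial_da_c|\le\frac58a_d$.*
3. *$\sum_c|\partial_d\ln a_c|\le3/u_d$.*

*Moreover, at $z=x$:*

4. *$a_c\le\varphi_j(b_c)$ for $c\in M_j$, and $\sum_{c\in M_j}b_c\le3\sqrt{W_j}$.*

PROOF. It suffices to consider one marginal, with $r$ cells. Let $K_{cd}=(u_c^2+u_d^2)^{-1/2}$. This kernel is decreasing and homogeneous of degree $-1$, which gives Part 1. From the definition,
$$u_c\ge u_d\quad\Longrightarrow\quad a_c\le a_d\ \text{ and }\ u_ca_c^2\ge u_da_d^2.\tag{2}$$
Differentiation gives
$$|\partial_da_c|=\frac{u_d}{2ra_c}\Big(K_{cd}^3+\mathbf 1[c=d]\sum_eK_{de}^3\Big).\tag{3}$$

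For Part 2, put $v_c=u_c/u_d$. By Equation 3,
$$\sum_cu_c|\partial_da_c|=\frac1{2ra_d}\sum_cK_{cd}\,\frac{1+v_ca_d/a_c}{1+v_c^2}.$$
If $v_c\le1$, Equation 2 bounds the last fraction by $(1+v_c)/(1+v_c^2)\le5/4$. If $v_c\ge1$, it bounds the fraction by $(1+v_c^{3/2})/(1+v_c^2)\le1$. Part 2 follows because $\sum_cK_{cd}=ra_d^2$.

For Part 3, the indicator term of Equation 3 contributes at most $1/(2u_d)$. To bound the other term, group the cells by $u_c\in[v,2v)$, where $v=2^iu_d$ and $i\in\mathbb Z$. In a group of $N$ cells, $ra_c^2\ge N/(2\sqrt2v)$. The group therefore contributes at most $(\sqrt2/u_d)\,2^i(1+4^i)^{-3/2}$. The sum over $i$ is at most $(\sqrt2/u_d)(1+2^{-3/2}+1/3)<2.5/u_d$.

For Part 4, write $a_c=\sum_dK_{cd}/(ra_c)$. Every term is at most $b_c$. If $u_d\le u_c$, then $b_c\le b_d$ by Equation 2. If $u_d\ge u_c$, the term is at most $1/(ru_da_d)=b_d$. Hence $a_c\le\varphi_j(b_c)$.

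Finally, sort the cells by decreasing $u_c$, and let $V_c$ be the partial sums of $1/(ru_c)$. Then $a_c^2\ge V_c/\sqrt2$, and the last partial sum is at most $W_j$. Thus $\sum_cb_c\le2^{1/4}\int_0^{W_j}V^{-1/2}dV\le3\sqrt{W_j}$. □

LEMMA 2 (STABILITY OF SCORES). *During an insertion, for any $B\ge1$,*
$$\sum_c\langle a_c\rangle\le\frac{3\eta}\sigma,\qquad\sum_c\langle b_c\rangle\le\frac{4\eta}\sigma,\qquad\sum_c\langle\Phi(Bb_c)\rangle\le\frac{12B\eta}\sigma.$$

PROOF. Exactly $k$ counts change, each at unit speed. The first two bounds follow from Lemma 1(3) and $u_c\ge\delta_0$. Differentiating each minimum in $\Phi$ gives
$$\sum_c\langle\Phi(Bb_c)\rangle\le\sum_c\langle b_c\rangle+\sum_d|\dot b_d|\sum_{c:\,b_c\ge b_d/B}\frac1{\Phi(Bb_c)}.$$
If $N$ cells have $b_c\in[v,2v)$, each of them has $\Phi(Bb_c)\ge Nv$. Summing over dyadic groups bounds the inner sum by $2B/b_d$. The total is at most $(1+2B)\sum_c\langle b_c\rangle$. □

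We will bound errors through $\mathcal E=\sum_ca_cb_c\,\mathbb E|y_c-x_c|$. Since $a_cb_c=1/(r_ju_c)$ and $u_c\le(C+1)\max\{x_c,\delta\}$, we have $err(T)\le(C+1)\mathcal E/k$. Equation 1 and Lemma 1(4) then give
$$\mathcal E\le\kappa S^2/\eta\quad\Longrightarrow\quad err(T)\le\tfrac92C(C+1)\,\kappa\cdot orc(T).\tag{4}$$

### 3.3 Independent Noise on the True Counts

THEOREM 1 (COUNT-BASED UPPER BOUND). *If $\delta\ge k/\epsilon$, every set of $k$ marginals with $m$ cells admits an independent, count-based, unbiased, $\epsilon$-differentially private algorithm with ratio $O(\min\{k,1+\log m/\log2\sigma\})$.*

PROOF. Uniform Laplace noise gives the bound $k$. For the other bound, let $B=2\sigma$ and $\kappa=2+\log_Bm$. Publish $y_c=x_c+\lambda_c\xi_c$, where the $\xi_c$ are independent copies of $\xi$ and
$$\lambda_c=\frac{\kappa\,\Phi(Bb_c)}{\eta a_c}.$$
Since $\Phi\le S$, we have $\mathcal E\le\kappa S^2/\eta$, and Equation 4 gives the ratio.

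For privacy, let $c_j\in M_j$ be the cell containing the inserted tuple, and put $\beta_j=b_{c_j}$. We claim that
$$\sum_j\frac{\varphi_j(\beta_j)}{\Phi(B\beta_j)}\le\kappa.\tag{5}$$
Let $N(\beta)=\Phi(\beta)/\beta$. The values $N(B\beta_j)$ lie in $[1/B,m]$. Group the indices $j$ by the interval $[B^i,B^{i+1})$ containing this value, which gives at most $\kappa$ groups.

Fix a group, and let $\beta_0$ be its smallest $\beta_j$. We show that each of its terms in Equation 5 is at most $\varphi_j(B\beta_0)/\Phi(B\beta_0)$. If $\beta_j\le B\beta_0$, this follows from monotonicity. Otherwise, it follows from
$$\frac{\varphi_j(\beta_j)}{\beta_j}\le\frac{\varphi_j(B\beta_0)}{B\beta_0},\qquad\frac{\Phi(B\beta_j)}{\beta_j}=B\,N(B\beta_j)\ge N(B\beta_0).$$
Each group thus contributes at most 1, which proves the claim.

Equation 5 and Lemma 1(4) give $\sum_j1/\lambda_{c_j}\le\eta$. By Proposition 1 and Lemma 2, the log-density changes at a rate of at most $3\eta+2(3+12B)\eta/\sigma\le57\eta\le\epsilon/2$. □

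## 4. INDEPENDENT ANSWERS VIA TRIMMING

### 4.1 Rationale of *Trim*

The factor $\kappa$ in Theorem 1 pays for a tuple that lies in important cells of many different groups. We can remove this cost by reducing the weight of any tuple whose total score exceeds a threshold $\theta$. Two difficulties arise.

First, inserting a tuple changes the scores, and hence the weights of other tuples. We therefore compute the scores from the trimmed data itself, so that a heavily trimmed tuple has little influence on them. Lemma 1(2) shows that the resulting feedback is a contraction.

Second, independent cells choose their thresholds separately, so we must bound the influence of a tuple *summed over all thresholds*. Ordinary clipping gives a tuple of score $Z$ the weight $\min\{1,\theta/Z\}$, which costs a constant at every threshold below $Z$. We raise this weight to the power $3/2$. The exponent exceeds 1, so the costs are summable. It is less than $8/5$, so the contraction survives.

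### 4.2 Implementing *Trim*

Thresholds range over $\{2^i:i\in\mathbb Z\}$. The function *Trim*$(T,\theta)$ solves the following equations for weights $w(t)\in(0,1]$:
$$z_c=\sum_{t\in c}h_tw(t),\qquad Z(t)=\sum_{c\ni t}a_c(z),\qquad w(t)=\min\Big\{1,\Big(\frac\theta{Z(t)}\Big)^{3/2}\Big\}.\tag{6}$$
Denote the solution by $w_\theta$, $z^\theta$, $Z_\theta$. The total weight restored by doubling the threshold is
$$H_\theta=\sum_th_t\big(w_{2\theta}(t)-w_\theta(t)\big).$$

LEMMA 3 (PROPERTIES OF *Trim*). *Equation 6 has a unique solution. The weights $w_\theta(t)$ are nondecreasing in $\theta$, and they equal 1 when $\theta\ge S$. During an insertion,*
$$\sum_\theta\frac1\theta\sum_ca_c(x)\,|\dot z^\theta_c|\le96,\qquad\sum_\theta|\dot H_\theta|\le193.\tag{7}$$

PROOF. View Equation 6 as a map from weights to weights. By Lemma 1(1), this map preserves order and is a $3/4$-contraction in the metric $\max_t|\ln w(t)-\ln w'(t)|$. It has a unique fixed point, which is the limit of iteration from $w\equiv1$.

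The map is nondecreasing in $\theta$, so $w_\theta$ is nondecreasing and $Z_\theta$ is nonincreasing in $\theta$. By Lemma 1(4), $\sum_{c\ni t}a_c(x)\le S$ for every $t$. Hence $w\equiv1$ is the fixed point when $\theta\ge S$. Since $u_c\ge\delta_0$, the map is uniformly Lipschitz in $h_{t_0}$, and so its fixed point is Lipschitz as well.

Fix $\theta$, and define
$$P_\theta=\sum_ca_c(z)|\dot z_c|,\qquad Q_\theta=\sum_th_tZ(t)|\dot w(t)|.$$
Differentiating $z_c$ gives $P_\theta\le w(t_0)Z(t_0)+Q_\theta$. We also have $Z|\dot w|\le\frac32w|\dot Z|$. Together with Lemma 1(2), this yields
$$Q_\theta\le\frac32\sum_th_tw(t)|\dot Z(t)|\le\frac32\sum_cz_c\sum_d|\partial_da_c(z)|\,|\dot z_d|\le\frac{15}{16}P_\theta.$$
Therefore, with $\zeta_\theta=Z_\theta(t_0)/\theta$,
$$\frac{Q_\theta}\theta\le\frac{P_\theta}\theta\le\frac{16\,w(t_0)Z(t_0)}\theta=16\min\{\zeta_\theta,\zeta_\theta^{-1/2}\}.$$

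Doubling $\theta$ at least halves $\zeta_\theta$. The minima thus sum to at most $2+1/(1-2^{-1/2})<6$, and $\sum_\theta P_\theta/\theta\le96$. Since $z^\theta\le x$, we have $a_c(x)\le a_c(z^\theta)$, which gives the first bound.

Finally, $\dot w_\theta(t)=0$ whenever $Z_\theta(t)<\theta$, so $\sum_th_t|\dot w_\theta(t)|\le Q_\theta/\theta$. It follows that
$$|\dot H_\theta|\le w_{2\theta}(t_0)-w_\theta(t_0)+\frac{Q_\theta}\theta+\frac{Q_{2\theta}}{2\theta}.$$
The differences telescope, and the total is at most $1+2\cdot96$. □

### 4.3 The *iTrim* Algorithm

A threshold near $S$ would match *Oracle*, but most cells cannot afford to track $S$. Instead, cell $c$ starts from the stable lower estimate $F_c=\Phi(b_c)$. It then chooses a threshold at random, penalizing thresholds at which much weight is lost. Figure 1 gives the algorithm, in terms of
$$g(s)=\min\{s^{1/2},s^{-1/2}\},\qquad p(s)=\min\{s,s^{-1/2}\}.$$

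> **Algorithm** *iTrim* $(T,M_1,\dots,M_k,\delta,\epsilon)$
>
> 1. compute $a_c$, $b_c$, and $F_c=\Phi(b_c)$ for every cell $c$
> 2. let $z^\theta$ and $H_\theta$ be given by *Trim* for every threshold $\theta$
> 3. for each cell $c$, execute Lines 4–7 with fresh randomness
> 4. $\quad D_{c,\theta}=(\eta b_c/F_c)\sum_{\theta'\ge\theta}g(\theta'/F_c)\,H_{\theta'}$
> 5. $\quad\omega_{c,\theta}=\big(p(\theta/F_c)/(1+D_{c,\theta})\big)^4$
> 6. $\quad$ sample $\Theta_c$ with $\Pr[\Theta_c=\theta]\propto\omega_{c,\theta}$
> 7. $\quad y_c=z_c^{\Theta_c}+\Theta_c\,\xi_c/(\eta a_c)$, where $\xi_c$ is a copy of $\xi$
> 8. return $(y_c)_c$

Figure 1: The *iTrim* Algorithm

The sum in Line 4 is finite because $H_\theta=0$ for $\theta\ge S$. The weights in Line 6 are bounded by a sequence that decays geometrically in both directions. We assume exact real arithmetic.

THEOREM 2 (PRIVACY AND UTILITY OF *iTrim*). *Let $\delta\ge k/\epsilon$. For every set of $k$ marginals, iTrim is independent and $\epsilon$-differentially private. On every dataset, $err(T)\le63C(C+1)\cdot orc(T)$, where $C=14000$.*

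PROOF. Independence holds because Lines 1–2 are deterministic.

*Privacy.* We show that privacy holds even if the thresholds $\Theta_c$ are published.

Sort all cells by increasing $b_c$. Then $F_c$ is at least the sum of the $b$-values up to and including $c$. For each $\theta$, the function $F\mapsto g(\theta/F)/F$ is decreasing, so
$$\sum_c\frac{b_c}{F_c}\,g(\theta/F_c)\le\int_0^\infty g(\theta/F)\frac{dF}F=4.\tag{8}$$

As functions of $\ln s$, $\ln p(s)$ is 1-Lipschitz and $\ln g(s)$ is $\frac12$-Lipschitz. Hence, during an insertion, every $\theta$ satisfies
$$\langle\omega_{c,\theta}\rangle\le\Gamma_c:=4\Big(\langle b_c\rangle+\frac52\langle F_c\rangle+\frac{\eta b_c}{F_c}\sum_{\theta'}g(\theta'/F_c)\,|\dot H_{\theta'}|\Big).$$
This bound does not depend on $\theta$, so it also applies to $\sum_\theta\omega_{c,\theta}$. By Lemma 2 and Equations 7 and 8,
$$\sum_c\Gamma_c\le4(4+30+4\cdot193)\,\eta=3224\,\eta.$$
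The log-probability of any threshold vector $(\theta_c)_c$ therefore changes at a rate of at most $6448\eta$.

Given these thresholds, Proposition 1, Lemma 2, and Equation 7 bound the rate for the answers by
$$3\eta\sum_c\frac{a_c|\dot z_c^{\theta_c}|}{\theta_c}+2\sum_c\langle a_c\rangle\le288\eta+6\eta.$$
The total is at most $6742\eta\le\epsilon/2$.

*Noise.* Let $\theta^*$ be the smallest threshold that is at least $S$, so that $F_c\le S\le\theta^*<2S$. For $\theta\ge\theta^*$, we have $D_{c,\theta}=0$ and $\omega_{c,\theta}=(F_c/\theta)^2$. In particular,
$$\sum_\theta\omega_{c,\theta}\ge(F_c/\theta^*)^2.\tag{9}$$
It follows that $\mathbb E\Theta_c\le\theta^*+\sum_{\theta>\theta^*}\theta(\theta^*/\theta)^2=2\theta^*$. The noise in Line 7 thus contributes at most $2\theta^*S/\eta$ to $\mathcal E$.

*Bias.* Fix $\theta$ with $H_\theta>0$, and put $s=\theta/F_c$. Summing two geometric series gives $\sum_{\theta'\le\theta}p(\theta'/F_c)^4\le3\min\{1,s\}^4$. Also, $D_{c,\theta'}\ge D_{c,\theta}$ for $\theta'\le\theta$. A probability is at most its fourth root, so Equation 9 yields
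$$\Pr[\Theta_c\le\theta]\le\frac{2\min\{1,s\}\sqrt{\theta^*/F_c}}{D_{c,\theta}}.$$
Now $D_{c,\theta}\ge\eta b_cg(s)H_\theta/F_c$ and $\min\{1,s\}/g(s)=\sqrt s$. Consequently,
$$b_c\Pr[\Theta_c\le\theta]\le\frac{2\sqrt{\theta\theta^*}}{\eta H_\theta}.\tag{10}$$

The differences $z_c^{2\theta}-z_c^\theta$ are nonnegative, and they sum to $H_\theta$ within each marginal. By Equation 10, the bias in $M_j$ contributes
$$\sum_{c\in M_j}a_cb_c\sum_{\theta<\theta^*}(z_c^{2\theta}-z_c^\theta)\Pr[\Theta_c\le\theta]\le\max_{c\in M_j}a_c\sum_{\theta<\theta^*}\frac{2\sqrt{\theta\theta^*}}\eta\le\frac{5\theta^*}\eta\max_{c\in M_j}a_c.$$
By Lemma 1(4), these maxima sum to at most $S$. Altogether $\mathcal E\le7\theta^*S/\eta\le14S^2/\eta$, and Equation 4 completes the proof. □

## 5. LOWER BOUNDS FOR ONE-WAY MARGINALS

This section shows that an independent algorithm with constant ratio can be neither count-based nor unbiased. We make no assumption on the shape of its noise.

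### 5.1 The Hard Instances

Let $L\le k$ and $G\ge256$ be positive integers, and let $n=\lfloor k/L\rfloor\ge k/(2L)$. We use the one-way marginals of $k$ attributes. Each *level* $l\in\{1,\dots,L\}$ consists of $n$ attributes. Each such attribute has $2(4G)^{L-l}$ values, of which $s_l=G^{L-l}$ are called *rare*. Any remaining attributes are binary and have no rare values. There are at most $2k(4G)^{L-1}$ cells.

One non-rare value of each attribute is its *default*. We fill rare cells by taking counts from default cells. Let $\nu_l=4^{l-L}/(2\delta)$. All datasets below have the same, sufficiently large cardinality, and their non-rare counts are at least $k^2/\nu_1$. We write $\bar\delta=\lceil\delta\rceil$. Since $\delta\ge k/\epsilon\ge1$, we have $\bar\delta\le2\delta$.

A dataset *favors* level $l$ if its rare counts are at most $35\delta$ at level $l$, and at least $16^{i-l}\delta$ at each level $i>l$.

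LEMMA 4 (ACCURACY AT A FAVORED LEVEL). *Suppose that an algorithm has ratio $\rho$ and that $T$ favors level $l$. Then the average of $\mathbb E|y_c-x_c|$ over the rare cells of level $l$ is at most $1120\rho n/\epsilon$.*

PROOF. The rare cells of an attribute at level $i$ contribute at most $\nu_i16^{-\max\{i-l,0\}}$ to its $W_j$. The non-rare cells of any attribute contribute at most $\nu_1/k^2$. Hence
$$\sum_j\sqrt{W_j}\le n\sqrt{\nu_l}\sum_i2^{-|i-l|}+\sqrt{\nu_1}\le4n\sqrt{\nu_l},$$
and $orc(T)\le32n^2\nu_l/(k\epsilon)$. If the average in question is $\bar e$, then $err(T)\ge n\nu_l\bar e/(35k)$. □

LEMMA 5 (LOSSES ADD UP). *Let $\prod_c\mathsf P_c$ and $\prod_c\mathsf P'_c$ be product distributions, with the second at most $e^\alpha$ times the first on every event. Let $\epsilon_c=\ln\sup_E\mathsf P'_c(E)/\mathsf P_c(E)$. Then*
$$\sum_c\mathrm{TV}(\mathsf P_c,\mathsf P'_c)\le\sum_c\epsilon_c\le\alpha,$$
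*where* TV *denotes total variation distance.*

PROOF. The first inequality follows from $\mathsf P'_c(E)-\mathsf P_c(E)\le1-e^{-\epsilon_c}$. The second follows by applying the hypothesis to product events. □

### 5.2 Count-Based Algorithms

The later levels have fewer rare cells, so their counts can be raised faster than the earlier levels can react. Each level must therefore be accurate even before it becomes favored, and the budget cannot pay for all levels. To obtain a tight bound, we move all levels at once.

THEOREM 3 (COUNT-BASED LOWER BOUND). *Let $\epsilon\le1$, $\delta\ge k/\epsilon$, $k\ge100$, and $m\ge2k$. There are $k$ one-way marginals with at most $m$ cells on which every independent, count-based, $\epsilon$-differentially private algorithm has ratio*
$$\Omega\big(\min\{k,\ 1+\log(m/k)/\log2\sigma\}\big).$$

PROOF. Take $G=\lceil4096\sigma\rceil$ and $L=\min\{k,1+\lfloor\log_{4G}(m/2k)\rfloor\}$. We assume that the ratio satisfies $\rho\le10^{-7}L$ and derive a contradiction.

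Suppose that two count vectors differ by moving at most one unit within each attribute. They arise from some pair of neighboring datasets, because all the changed values can be placed in one tuple. Since the algorithm is count-based, Lemma 5 applies with $\alpha=D\epsilon$ to count vectors that are $D$ such moves apart.

*Measuring accuracy.* Let $\Delta=\lfloor k/(100\epsilon)\rfloor$, so that $k/(200\epsilon)\le\Delta\le\delta$. Consider a vector $v$ in a sufficiently large finite box of $\mathbb N^L$, and a bit $\chi_c$ for each rare cell. In each attribute at level $l$, deal $v_l$ units to the rare cells in round-robin order. Then add $\Delta\chi_c$ units to each rare cell $c$. Let $\mathsf P_c^{v,\chi}$ be the resulting distribution of $y_c$.

Draw the bits uniformly and independently. For $b\in\{0,1\}$, let $\mathsf Q_c^{v,b}=\mathbb E[\mathsf P_c^{v,\chi}\mid\chi_c=b]$. Let $A_l(v)$ be the average of $\mathrm{TV}(\mathsf Q_c^{v,0},\mathsf Q_c^{v,1})$ over the rare cells of level $l$. These nonnegative functions have three properties.

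**(a)** $\sum_lA_l(v)\le L/50$.

Choose a set $R$ containing one uniformly random rare cell from each of the $nL$ attributes. Flipping the bits in $R$ takes $\Delta$ moves. For each $c\in R$, this flip exchanges the events $\chi_c=0$ and $\chi_c=1$. Convexity of TV and Lemma 5 give
$$\sum_{c\in R}\mathrm{TV}(\mathsf Q_c^{v,0},\mathsf Q_c^{v,1})\le\mathbb E_\chi\sum_{c\in R}\mathrm{TV}(\mathsf P_c^{v,\chi},\mathsf P_c^{v,\chi\oplus R})\le\epsilon\Delta.$$
Averaging over $R$ yields $n\sum_lA_l(v)\le k/100$.

**(b)** $A_l(v)\ge0.9$ if $v_l\le17\bar\delta s_l$ and $v_i\ge16^{i-l}\bar\delta s_i$ for all $i>l$.

Such counts favor level $l$ for every $\chi$. Compare $y_c$ with the midpoint of the two possible values of $x_c$. Markov's inequality and Lemma 4 give $A_l(v)\ge1-4\cdot1120\rho n/(\epsilon\Delta)\ge0.9$.

**(c)** $\sum_lns_l|A_l(v)-A_l(v')|\le2\epsilon$ if $\|v-v'\|_\infty\le1$.

By the triangle inequality and convexity, $\mathrm{TV}(\mathsf Q_c^{v,0},\mathsf Q_c^{v,1})$ changes by at most $2\,\mathbb E_\chi\mathrm{TV}(\mathsf P_c^{v,\chi},\mathsf P_c^{v',\chi})$. The two count vectors are at most one move apart, so Lemma 5 applies.

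*Smoothing.* Let $J$ be uniform on $\{0,1\}^L$, and define
$$\psi_l(v)=\mathbb EA_l(v+J),\qquad f_l(v)=\mathbb E|A_l(v+J)-A_l(v)|.$$
Property (c) gives
$$\sum_ls_lf_l(v)\le2\epsilon/n.\tag{11}$$
If $v'$ is obtained from $v$ by increasing one coordinate $i$ by 1, then
$$|\psi_l(v')-\psi_l(v)|\le f_l(v)+f_l(v').\tag{12}$$
To see this, let $\alpha_b$ be the value of $\mathbb EA_l(v+J)$ with $J_i$ replaced by $b\in\{0,1,2\}$. Then $|\alpha_1-\alpha_0|\le2f_l(v)$ and $|\alpha_2-\alpha_1|\le2f_l(v')$, while $\psi_l(v')-\psi_l(v)=(\alpha_2-\alpha_0)/2$.

*Random paths.* Let $\gamma_l$ be the lattice path from 0 that raises coordinate $i$ to $16^{i-l}\bar\delta s_i$ in unit steps, for $i=l+1,\dots,L$ in order. Its length is
$$\tau_l=\bar\delta s_l\sum_{j=1}^{L-l}(16/G)^j.$$
Thus $\tau_L=0$, and $\tau_l+1\le128\delta s_l/G$ for $l<L$. Choose $q_l$ uniformly from $\{0,\dots,\tau_l\}$, independently for each $l$. Let $V=\sum_l\gamma_l(q_l)$, and let $V^{(l)}$ be the same sum with $q_l$ replaced by $\tau_l$.

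For $i\le l-2$, coordinate $l$ of $\gamma_i(q_i)$ is nonzero with probability at most $2(16/G)^{l-i-1}$. These probabilities sum to at most $64/G<0.1$. If none of these events occurs, coordinate $l$ of $V^{(l)}$ is at most $16\bar\delta s_l$. In that case (b) applies to $V^{(l)}+J$ for every $J$. Hence $\mathbb E\psi_l(V^{(l)})\ge0.81$.

We can move from $V$ to $V^{(l)}$ by increasing $q_l$ one step at a time. By Equation 12, the change in $\psi_l$ is at most twice the sum of $f_l$ over all $\tau_l+1$ positions of $q_l$. Since $q_l$ is uniform,
$$\mathbb E|\psi_l(V)-\psi_l(V^{(l)})|\le2(\tau_l+1)\,\mathbb Ef_l(V).$$
The left side vanishes for $l=L$. Summing over $l<L$ and using Equation 11 bounds the total by
$$\frac{512\,\epsilon\delta}{Gn}\le\frac{1024\,\sigma L}G\le\frac L4.$$
Therefore $\sum_l\mathbb E\psi_l(V)\ge0.56L$, which contradicts (a). □

When $m\ge k^2$, Theorem 3 matches Theorem 1. For sufficiently large domains the bound is $\Omega(k)$. The ratio of uniform Laplace noise is then optimal, up to a constant, among independent count-based algorithms.

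### 5.3 Unbiased Algorithms

The next bound allows the algorithm to inspect the tuples in any way.

THEOREM 4 (UNBIASED LOWER BOUND). *Let $\epsilon\le1$, $\delta\ge k/\epsilon$, and $\ell=\log_2(m/k)\ge1$. There are $k$ one-way marginals with at most $m$ cells on which every independent, unbiased, $\epsilon$-differentially private algorithm has ratio $\Omega(\min\{k,\ell/\log(2\sigma\ell)\})$.*

PROOF. Take $G=\lceil256\sigma\ell\rceil$ and $L=\min\{k,1+\lfloor\log_{4G}(m/2k)\rfloor\}$, so that $L\le\ell$. Let $\rho$ be the ratio. Let $T_0$ have empty rare cells and many copies of the all-default tuple. For a rare cell $c$, write $e_c=\mathbb E|y_c|$ on input $T_0$.

For each $l$, alter copies of the default tuple so that every rare cell at each level $i>l$ has count $16^{i-l}\bar\delta$. One altered tuple can serve all attributes, so at most $32\delta s_l/G$ tuples change. The resulting dataset $T_l$ favors level $l$, and the rare cells of that level remain empty.

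Apply Lemma 5 with $\mathsf P$ from $T_l$ and $\mathsf P'$ from $T_0$. It gives
$$\sum_c\epsilon_c\le32\epsilon\delta s_l/G\le ns_l/4.$$
Among the $ns_l$ rare cells of level $l$, at most a quarter have $\epsilon_c>1$. By Lemma 4, at most a quarter have expected error above $4480\rho n/\epsilon$ on $T_l$. At least half therefore satisfy
$$e_c\le12200\,\rho n/\epsilon.\tag{13}$$
These cells meet at least $n/2$ attributes. Over all levels, we obtain a set $R$ of at least $nL/2$ rare cells that belong to distinct attributes and satisfy Equation 13.

Form $T'$ from $T_0$ by replacing one default tuple with a tuple that lies in every cell of $R$. Let $\epsilon_c^+$ and $\epsilon_c^-$ be the quantities of Lemma 5 for this pair, in the two directions. Each family sums to at most $\epsilon\le1$. The likelihood ratio of $y_c$ thus differs from 1 by at most $2(\epsilon_c^++\epsilon_c^-)$. For $c\in R$, unbiasedness gives
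$$1=\mathbb E_{T'}y_c-\mathbb E_{T_0}y_c\le2(\epsilon_c^++\epsilon_c^-)\,e_c.$$
Hence $\sum_{c\in R}1/e_c\le4\epsilon$. Together with Equation 13, this yields $\rho\ge10^{-5}L$. □

## 6. RELATED WORK

The problem, the error measure, and *Oracle* are due to Xiao et al. [19]. Koufogiannis et al. [12] and Whitehouse et al. [18] develop noise reduction further. When such methods divide one budget adaptively, their decisions couple the answers. Ghazi et al. [8] give multiplicative and additive guarantees for general statistical queries, using jointly generated synthetic data. Fitzsimons [7] uses independent, count-dependent noise within a single histogram, with the aim of giving larger groups stronger privacy. We are not aware of earlier bounds on how well independent answers can match a data-dependent division of the budget.

Several ingredients of *iTrim* have precedents. Nissim et al. [16] introduce smoothly varying scales with heavy-tailed noise, and later work improves the noise distributions [4, 9]. Hladík and Tětek [9] also prove privacy by integrating an infinitesimal loss. Our threshold selection is a form of the exponential mechanism [14]. It follows Raskhodnikova and Smith [17] in choosing among approximations of different sensitivities.

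Contribution bounding with a privately selected threshold is well studied [1, 11, 13]. That threshold is shared by the coordinates of the output, which independence forbids. Brown et al. [3] obtain stable estimators by filtering records with scores computed from the retained records. The fixed point in *Trim* is inspired by the iteration for Lewis weights of Cohen and Peng [5]. The property that we add is Equation 7, which bounds the influence of a tuple over all thresholds together.

For worst-case absolute error on linear queries, Bhaskara et al. [2] reduce general mechanisms to data-independent additive noise. In contrast, Theorems 2 and 3 show that access to the tuples gives an unbounded advantage in our setting. Nikolov and Tang [15] prove lower bounds for unbiased mechanisms without restricting their correlations, whereas Theorem 4 depends on independence. The routing step in Theorem 3 is in the spirit of the canonical path method [10].

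## 7. CONCLUSIONS

For marginals with $\delta\ge k/\epsilon$, correlated answers are not needed to match *Oracle* up to a constant factor. They are needed if the answers must be unbiased or must be computed from the counts alone. In the count-based case, we determined the cost of independence up to a constant for $k\ge100$ and $m\ge k^2$.

Our comparison is with *Oracle*, which is not a lower bound for all private algorithms, and it leaves room for correlations to improve constant factors. It remains to obtain a practical constant and to treat $\delta\ll k/\epsilon$. For unbiased algorithms with constant $\sigma$ and $m\ge k^2$, Theorems 1 and 4 also leave a gap of at most $O(\log\log m)$.
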